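# LINEARLY CONSTRAINED CONVEX PROGRAMS OF FIXED DEGREE ARE DECIDABLE IN POLYNOMIALLY MANY ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex polynomial of fixed degree can be minimized over a polyhedron, with objective and constraint errors at most $1/R$, in a number of arithmetic operations polynomial in the dimensions and in $\log\log R$. Here $R$ also bounds the data and some primal-dual solution. For rational data, whether the minimum is at most zero can therefore be decided in polynomial time with an oracle for PosSLP. These results use the recent polynomial-time algorithm for maximum-norm contractions as a black box. From degree six on, the decision problem is also PosSLP-hard.

## I. Introduction

Cottle [7] derived the duality theory of convex quadratic programs from that of linear programs. He also joined a dual pair into one self-dual program whose minimum, when it is feasible, is zero. Kozlov, Tarasov and Khachiyan [11] later solved convex quadratic programs exactly in polynomial time.

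For convex polynomials of higher degree the duality persists [8], but the solutions may be irrational and the Hessian may be singular there. Slot, Steurer and Wiedmer [13] recently showed how to reach accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This does not give an exact answer, since the known lower bounds on a nonzero optimal value are doubly exponentially small. They list the complexity of the exact problem as unknown from degree four on [13, Table 1].

The present paper bounds that complexity in every fixed degree and determines it from degree six on. The programs are the following, where $f$ is a convex polynomial.

PRIMAL PROBLEM

$$\text{Minimize } f(x)\quad\text{subject to } Ax+b\ge0. \tag{1}$$

DUAL PROBLEM

$$\text{Maximize } \theta(v)=\inf_u\,[f(u)-v'(Au+b)]\quad\text{subject to } v\ge 0. \tag{2}$$

COMBINED PROBLEM

$$\text{Minimize } f(x)-\theta(v)\quad\text{subject to } Ax+b\ge0,\ v\ge0. \tag{3}$$

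Problem (3) corresponds to problem (21) of [7]. Its advantage here is that its optimal value is known beforehand. A bisection on the value of (1) would already cost $\log(1/\varepsilon)$ steps.

### Notation and Terminology

The matrix $A$ is $m\times n$, and a prime denotes transposition. The degree of $f$ is at most a fixed number $d\ge2$, on which all constants and exponents may depend. Convexity on $\mathbb R^n$ is assumed and is not tested. Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones. A *joint solution* is a pair $(x_o,v_o)$ feasible for (3) with $f(x_o)=\theta(v_o)$.

An *operation* is an exact addition, subtraction, multiplication, division or comparison, or a bit operation. Only rational constants are used. The number $R=2^M$ can be formed in $O(\log M)$ operations.

PosSLP is the problem of deciding whether an integer is positive, when it is presented by a straight-line program in $+,-,\times$ starting from 1. A problem with binary input is decidable in polynomially many operations exactly when it lies in $\mathrm P^{\mathrm{PosSLP}}$ [2]. The *exact problem* asks, for rational data, whether some feasible $x$ has $f(x)\le0$.

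The results are these.

(i) If the data and some joint solution are bounded by $R=2^M$, then (1) can be solved with objective and constraint errors at most $1/R$ in $\mathrm{poly}(m+n,\log M)$ operations (Theorem 3).

(ii) For each fixed $d$, the exact problem is in $\mathrm P^{\mathrm{PosSLP}}$ (Theorem 4).

(iii) For each fixed $d\ge6$, it is polynomial-time Turing equivalent to PosSLP (Theorem 5 and its Corollary).

Statements (i) and (ii), and hence the upper bound in (iii), depend on a recent result of OpenAI, presented in the preprint [10]. It is not reproved here, and it is used in the following oracle form.

CONTRACTION THEOREM: *Let $G:[0,1]^N\to[0,1]^N$ be given by an evaluation oracle and have Lipschitz constant $1-\iota<1$ in the maximum norm. A point with $|G(\omega)-\omega|_\infty\le\varepsilon$ can be found in time polynomial in $N$, $\log(1/\varepsilon)$ and $\log(1/\iota)$.*

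The corresponding bound on the number of queries is due to Chen, Li and Yannakakis [5].

Several ideas below have precedents. Renegar [12] obtained the doubly logarithmic rate for zeros of a polynomial in one variable, and proved it optimal there. Crossing long straight portions of a path quickly is an idea of Vavasis and Ye [15]. The search for a diagonal scaling that reveals a positive vector follows Chubanov [6], and its connection with nonexpansive maps is familiar from tropical convexity [1]. The new strongly polynomial algorithms for linear programming (see [16]) also calibrate first and recover a solution afterward, and no priority is claimed for that plan. The passage from very high accuracy to exact decision is as in [2, 9]. Arithmetic circuits were encoded in semidefinite programs in [14].

## II. The Unconstrained Problem

In this section the coefficients of $f$ are at most $R=2^M$ in absolute value, and $\nabla^2f\succeq I/R$ everywhere. We may suppose $M>n$. Let $x_*$ be the minimizer, and put

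$$\Delta(x)=f(x)-f(x_*),\qquad D_x(h)=f(x+h)-f(x)-\nabla f(x)'h .$$

THEOREM 1: *Under these assumptions, a point with $\Delta(x)\le1/R$ can be computed in $\mathrm{poly}(n,\log M)$ operations.*

The idea is that on most scales $f$ is nearly weighted homogeneous about $x_*$. Euler's identity then locates $x_*$ by linear algebra.

Write $X\lesssim Y$ if $X\le(n+1)^CY$ with $C$ depending only on $d$, and write $X\asymp Y$ if also $Y\lesssim X$. Let $\|p\|$ be the Euclidean norm of the coefficients of a polynomial of degree at most $d$. Each monomial involves at most $d$ variables. Hence $\|p\|\asymp\max|p|$ over any ball or cube centered at the origin with radius $\asymp1$.

LEMMA 1: *Let $q$ be a convex polynomial with homogeneous parts $q_2,\dots,q_d$ and no others. Then $q(h)\asymp\max_k|q_k(h)|$. In particular $q(-h)\asymp q(h)$, and*

$$\lambda^2q(h)\lesssim q(\lambda h)\lesssim\lambda^dq(h)\qquad(\lambda\ge1).$$

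PROOF: The polynomial $\tau\mapsto q(\tau h)$ is nonnegative and nondecreasing on $[0,1]$, so its maximum norm there is $q(h)$. Its coefficients are the $q_k(h)$, and all norms on such polynomials are equivalent. ∎

Call a nonsingular matrix $U$ a *frame* for $(x,\mu)$ if $q(h)=D_x(Uh)/\mu$ is at most 1 at the coordinate unit vectors, and $\{q\le1\}$ lies in a ball about the origin of radius $\lesssim1$.

By Lemma 1 and convexity, the first condition bounds $q$ on the cross-polytope, so it alone gives $\|q\|\lesssim1$. For a frame, Lemma 1 further gives

$$q(h)\lesssim|h|^2\quad(|h|\le1),\qquad q(h)\gtrsim|h|^2\quad(|h|\ge1). \tag{4}$$

LEMMA 2: *If $|x|$, $\mu$ and $1/\mu$ are at most $R^{O(1)}$, a frame can be computed in $\mathrm{poly}(n,\log M)$ operations.*

PROOF: We exchange columns to increase a determinant, as in [3]. The columns of $U$ are kept in $\{D_x\le\mu\}$, starting from $U=R^{-C}I$. Let $r=\max\{|h|:q(h)\le1\}$. Define a positive definite matrix $Q$ by $h'Qh=\|\partial_hq\|^2$, where $\partial_h$ is the directional derivative.

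If $q(h)\le1$ and $|y|\le1$, convexity gives

$$\nabla q(y)'(\pm h-y)\le q(\pm h)\lesssim1 .$$

Thus $\|\partial_hq\|\lesssim1$, and the least eigenvalue of $Q$ is $\lesssim r^{-2}$. The longest column of $Q^{-1}$ has Rayleigh quotient at most $\sqrt n$ times that eigenvalue. Rescale this column to a vector $h$ with $|h|_\infty=|h_i|=1$ for some $i$. Then

$$q(h)=\int_0^1\partial_hq(\tau h)\,d\tau\lesssim1/r .$$

If $q(2h)>1$, Lemma 1 gives $r\lesssim1$, and $U$ is a frame. Otherwise find by bisection the largest integer $k\ge1$ with $q(2^kh)\le1$. Lemma 1 gives $2^{kd}\gtrsim r$. Replace column $i$ of $U$ by $2^kUh$, which multiplies $|\det U|$ by $2^k$.

Let $\delta$ be the amount by which $\log|\det U|$ falls short of its maximum over matrices with columns in $\{D_x\le\mu\}$. Initially $\delta=O(nM)$, which also bounds $k$. Hadamard's inequality gives $\delta\le n\log r$. Each exchange therefore lowers $\delta$ by at least

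$$\max\{1,\ \delta/(nd)-O(\log(n+1))\}.$$

So there are $O(n\log M)$ exchanges. ∎

For a polynomial $g$, a matrix $B$, a vector $c$ and a number $\beta$, define the *Euler residual*

$$Z(h)=(Bh+c)'\nabla g(h)-g(h)+\beta . \tag{5}$$

Minimizing $\|Z\|$ over $(B,c,\beta)$ is a linear least squares problem of polynomial size.

LEMMA 3: *Let $g$ be a convex polynomial with $g(0)=0$ and minimum $g_*$. Suppose $S=\{g\le1\}$ is bounded and $|Z|\le\eta<1/2$ on $S$. Then $\rho I+B$ is nonsingular for every $\rho>0$, and $\bar h=-(\rho I+B)^{-1}c$ satisfies*

$$g(\bar h)-g_*\le2\eta+\rho|g_*| .$$

PROOF: Evaluating (5) at a minimizer gives $|\beta-g_*|\le\eta$. Along a solution of $\dot h=-(Bh+c)$ lying in $S$,

$$\frac{d}{d\tau}(g-g_*)\le-(g-g_*)+2\eta .$$

The right side is negative on the boundary of $S$, so no solution leaves $S$. Since $S$ is bounded and has interior points, $e^{-\tau B}$ is bounded for $\tau\ge0$. Hence $B$ has no negative eigenvalue.

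The solution with $h(0)=0$ satisfies $g(h(\tau))-g_*\le e^{-\tau}|g_*|+2\eta$. Integration by parts shows that its mean $\int_0^\infty\rho e^{-\rho\tau}h(\tau)\,d\tau$ equals $\bar h$. Jensen's inequality finishes the proof. ∎

We next identify the scales on which the residual can be made small. The objects introduced for this purpose are used only in the analysis.

Let $D=D_{x_*}$, with homogeneous parts $D^{(k)}$. For $h\ne0$ put

$$\nu_h(t)=\max_{2\le k\le d}\frac{t+\log|D^{(k)}(h)|}{k}.$$

This is a convex function of $t$ with slopes among $1/2,\dots,1/d$. By Lemma 1 the gauge of $\{D\le2^{-t}\}$ is $\asymp2^{\nu_h(t)}$, an expression symmetric in $h$. John's ellipsoid theorem therefore provides Euclidean norms $N_t$ with

$$\log N_t(h)=\nu_h(t)+O(\log(n+1)). \tag{6}$$

In particular, $N_t(h)\lesssim1$ is equivalent to $D(h)\lesssim2^{-t}$. Let $V(t)$ be the logarithm of the $N_t$-volume of the unit cube.

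Given $t_-<t<t_+$, choose a basis $e_1,\dots,e_n$ of determinant 1 that is orthogonal for both $N_{t_-}$ and $N_{t_+}$. Hadamard's inequality gives $V(t)\le\sum_i\log N_t(e_i)$, with equality at $t_-$ and $t_+$. By (6), $V$ satisfies the convexity inequality with error $O(n\log(n+1))$. Its convex envelope $\bar V$ on the real line thus differs from it by at most that amount.

Also by (6), $|V(t_1)-V(t_2)|\le n|t_1-t_2|+O(n\log(n+1))$. It follows that all slopes of $\bar V$ lie in $[-n,n]$.

Fix a small constant $\chi>0$, and call $(t,s)$ *straight* if

$$\bar V(t-s)+\bar V(t+s)-2\bar V(t)\le\chi s .$$

For a point $x$ and an integer $t$, let $U$ be the computed frame for $(x,2^{-t})$, and put

$$g(h)=2^t[f(x+Uh)-f(x)]=a'h+q(h). \tag{7}$$

Call $t$ *coarse* for $x$ if $|a|_\infty\le1$. In that case $\|g\|\lesssim1$. By (4), $\{g\le1\}$ then has radius $\lesssim1$, and $\Delta(x)\lesssim2^{-t}$.

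LEMMA 4: *The constant $\chi$ can be chosen, depending only on $d$, so that the following holds. If $t$ is coarse for $x$, $(t,s)$ is straight, and $\chi s\ge n\log(n+1)$, then the polynomial (7) has an Euler residual with $\|Z\|\le2^{-s/(2\cdot d!)}$.*

PROOF: The constants in $O(\cdot)$ below depend only on $d$. Take a basis $e_i$ orthogonal for both $N_{t-s}$ and $N_{t+s}$, scaled so that $N_t(e_i)=1$. Put $\lambda_i^\pm=\log N_{t\pm s}(e_i)$. Let $\Omega\le1$ be the $N_t$-volume of the parallelepiped spanned by the basis. Then

$$V(t-s)+V(t+s)-2V(t)=\sum_i(\lambda_i^++\lambda_i^-)+2\log(1/\Omega).$$

By (6) and straightness,

$$\sum_i\big[\nu_{e_i}(t-s)+\nu_{e_i}(t+s)-2\nu_{e_i}(t)\big]+2\log(1/\Omega)=O(\chi s).$$

Every term on the left is nonnegative, so each is $O(\chi s)$.

Let $k_i$ attain the maximum defining $\nu_{e_i}(t)$. The two numbers $\nu_{e_i}(t\pm s)-\nu_{e_i}(t)\mp s/k_i$ are nonnegative, and their sum is $O(\chi s)$. Consequently

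$$\lambda_i^\pm=\pm s/k_i+O(\chi s),\qquad 1/\Omega\le2^{O(\chi s)}. \tag{8}$$

Write $p(y)=2^tD(\sum y_ie_i)=\sum_\alpha p_\alpha y^\alpha$, and give the monomial $y^\alpha$ the weight $W(\alpha)=\sum\alpha_i/k_i$. On the box $|y_i|\le2^{-\lambda_i^\pm}$ we have $N_{t\pm s}(\sum y_ie_i)\le\sqrt n$, and hence $0\le p\lesssim2^{\mp s}$. Estimating coefficients on the two boxes gives, for both signs,

$$|p_\alpha|\le2^{\pm s(W(\alpha)-1)+O(\chi s)} .$$

If $W(\alpha)\ne1$, then $|W(\alpha)-1|\ge1/d!$. Therefore the polynomial

$$\sum_i\frac{y_i}{k_i}\frac{\partial p}{\partial y_i}-p=\sum_\alpha(W(\alpha)-1)p_\alpha y^\alpha \tag{9}$$

has norm at most $2^{-s/d!+O(\chi s)}$.

Now change variables by $x+Uh=x_*+\sum y_ie_i$. Then $p(y)=g(h)-g_*$, and (9) becomes an Euler residual $Z$ of $g$. For $|h|\le1$ we have $p(y)\lesssim1$, so $N_t(\sum y_ie_i)\lesssim1$. Cramer's rule and Hadamard's inequality give $|y_i|\lesssim1/\Omega$. By (8), $\|Z\|\le2^{-s/d!+O(\chi s)}$. A sufficiently small $\chi$ gives the assertion. ∎

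PROOF OF THEOREM 1: Start at $x=0$. The value of $f$ will never increase, so $|x|$, $|\nabla f(x)|$ and $\Delta(x)$ remain at most $R^{O(1)}$. Let $C$ be a large integer constant. An iteration has three parts.

(a) *Finding the scale.* The columns of a frame for $(x,\mu)$ have length at most $\sqrt{2R\mu}$, so $t=-CM$ is coarse. If $t=CM$ is coarse, then $\Delta(x)\le1/R$ and we stop. Otherwise bisection finds $t$ such that $t$ is coarse and $t+1$ is not. This does not require coarseness to be monotone in $t$.

(b) *A gradient step.* In the frame belonging to $t+1$, take $h=-(n+1)^{-C}a/|a|_\infty$. By (4) this lowers $f$ by an amount $\gtrsim2^{-t}$. Thus $\Delta(x)\asymp2^{-t}$, and the step increases $-\log\Delta$ by an amount $\gtrsim1$.

(c) *An Euler step.* In the frame belonging to $t$, minimize $\|Z\|$. Form $x+U\bar h$ as in Lemma 3 with $\rho=R^{-C}$, provided $\rho I+B$ is nonsingular.

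The better of the points from (b) and (c) becomes the new $x$.

It remains to count the iterations after which $\Delta>1/R$. Let $\tau=-\log\Delta(x)$ at the start of such an iteration, so that $|\tau|=O(M)$. Choose $s_0\lesssim1$ sufficiently large. Then $|t-\tau|\le s_0$. Moreover, if $(t,s)$ is straight with $s\ge s_0$, Lemmas 3 and 4 bound the new value of $\Delta$ by

$$\tfrac12\,2^{-s/(4\cdot d!)}\Delta(x)+\frac1{2R}.$$

As the new value exceeds $1/R$, the iteration increases $\tau$ by at least $s/(4\cdot d!)$. In particular such an $s$ is $O(M)$.

Define the *class* of the iteration to be the first $s$ among $s_0,2s_0,4s_0,\dots$ for which $(t,s)$ is not straight. There are $O(\log M)$ classes. An iteration of class $s$ increases $\tau$ by an amount $\gtrsim s$. For $s=s_0$ this follows from (b), and otherwise from the straightness of $(t,s/2)$.

For an iteration of class $s$, the slope of $\bar V$ rises by at least $\chi$ across $[\tau-2s,\tau+2s]$. Each point lies in $\lesssim1$ of the intervals of that class, and the total rise of the slope is at most $2n$. Each class therefore contains $\lesssim1$ iterations. It suffices to perform $\mathrm{poly}(n)\log M$ iterations. ∎

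## III. The Combined Problem

Inequality constraints will be treated by a general result about convex sets. For $w>0$ in $\mathbb R^N$, let $|z|_w^2=\sum(z_j/w_j)^2$, and let $\mathrm{dist}_w$ be the corresponding distance. A *nearest-point procedure* for a convex set $K$ takes $w$, $c$ and $\eta>0$, and returns $z\in K$ with

$$|z-c|_w\le(1+\eta)\,\mathrm{dist}_w(c,K)+\eta . \tag{10}$$

A quantity is *moderate* if its absolute value is at most $2^{M^{O(1)}}$. A call to the procedure is *admissible* if all $c_j$, $w_j$ and $1/w_j$ are moderate, and $1/\eta\le\mathrm{poly}(N)$.

THEOREM 2: *Let $K\subset\mathbb R^N$ be a convex set on which the first coordinate equals 1, and let $M\ge N\ge2$. Suppose $K$ contains a point $p$ with $2^{-M}\le p_j\le2^M$ for all $j$. Then a positive point of $K$ can be found with $\mathrm{poly}(N,\log M)$ operations and admissible calls. It is obtained as a convex combination of points returned by the procedure.*

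PROOF: Let $\mathcal C$ be the closed cone generated by $K$, and let $\sigma=1/(8N)$. Define

$$\Psi_j(w)=\max\{z_j:\ 0\le z\le w,\ \mathrm{dist}_w(z,\mathcal C)\le\sigma\}.$$

The map $\Psi$ preserves order and is positively homogeneous. It satisfies $\sigma w\le\Psi(w)\le w$ and $\Psi(p)=p$. Hence $\psi(\omega)=\log\Psi(2^\omega)$, taken by coordinates, preserves order and commutes with the addition of multiples of $\mathbf 1$. It is therefore nonexpansive in the maximum norm.

Put $\iota=1/(200M)$ and $\Lambda=\lceil\log(1/\sigma)\rceil/\iota$. Then $G=(1-\iota)\psi$ is a contraction of $[-\Lambda,0]^N$ into itself.

*Projection on the cone.* Fix $w\le\mathbf 1$ with moderate reciprocals, and work in the coordinates $z_j/w_j$. Every point of $K$ then has norm at least 1. One call gives $z^0\in K$ whose norm is at most twice the least possible.

Let $y\in[0,1]^N$. Its projection on $\mathcal C$ is within $\eta$ of some $\tau z$ with $z\in K$ and $0<\tau\le2(\sqrt N+1)/|z^0|$. Round $\tau$ up to a multiple $\hat\tau$ of $\eta/|z^0|_1$. The point $\tau z+(\hat\tau-\tau)z^0$ belongs to $\hat\tau K$ and is within $\eta$ of $\tau z$.

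There are $O(N/\eta)$ possible values of $\hat\tau$. For each, call the procedure with $c=y/\hat\tau$ and multiply the answer by $\hat\tau$. The result $\hat z$ nearest to $y$ satisfies

$$|\hat z-y|\le\mathrm{dist}(y,\mathcal C)+O(N\eta).$$

Its squared distance from the exact projection is at most $|\hat z-y|^2-\mathrm{dist}(y,\mathcal C)^2$. Thus projections on $\mathcal C$ can be approximated, to any inverse polynomial accuracy, by positive multiples of returned points.

*Evaluation of $G$.* For each multiple $a$ of $\sigma/1000$ in $[0,1]$, minimize $\mathrm{dist}(y,\mathcal C)$ over the box $\{y\in[0,1]^N:y_j\ge a\}$ by alternating projections. This is the projected gradient method for $\frac12\mathrm{dist}^2$, whose error after $k$ steps is at most $N/(2k)$. Projections are nonexpansive, so errors in computing them only add. With polynomial work we obtain $y$ and $\hat z$ whose distance is within $\sigma/1000$ of the minimum.

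Take the largest $a$ for which $|y-\hat z|\le1.001\sigma$. Every grid value $a\le\Psi_j(w)/w_j$ passes this test. Conversely, if $a$ passes, then $y/1.001$ is allowed in the definition of $\Psi_j$. Hence

$$0.999\,\Psi_j(w)/w_j\le a\le1.001\,\Psi_j(w)/w_j . \tag{11}$$

Approximate $2^\omega$ within a factor 1.001 by some $w\le\mathbf 1$, using repeated squaring. Then (11) gives a short rational estimate of $G(\omega)$ with error at most $1/100$.

*Consistency of the answers.* Run the algorithm of the Contraction Theorem, rescaled to $[-\Lambda,0]^N$, with tolerance $1/100$. The estimates must be adjusted so that they are values of a contraction. Suppose the earlier queries $\omega^k$ have received answers $G^k$ that lie in the cube, obey the Lipschitz bound, and are within $1/100$ of the true values. At a new query $\omega$, consider the intervals

$$[-\Lambda,0]\quad\text{and}\quad\{\xi:|\xi-G^k_j|\le(1-\iota)|\omega-\omega^k|_\infty\}.$$

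They meet pairwise, and each meets $J=\{\xi:|\xi-G_j(\omega)|\le1/100\}$. So their intersection meets $J$. Answer with the point of the intersection nearest to the estimate. It lies in $J$, and the three properties are preserved.

Lipschitz extension in each coordinate shows that, at every stage, the answers belong to a contraction of the cube with constant $1-\iota$. The algorithm must therefore stop within its time bound. Treating its output as one more query, we obtain $\omega$ with $|G(\omega)-\omega|_\infty\le1/50$.

*Recovery of a positive point.* Let $\pi=\log(p/\max_jp_j)$, so that $\pi\in[-2M,0]^N$ and $\psi(\pi)=\pi$. Let $\xi=\max_j(\pi_j-\omega_j)$. Then $\omega\ge\pi-\xi\mathbf 1$, and so $\psi(\omega)\ge\pi-\xi\mathbf 1$. At an index attaining the maximum,

$$\pi_j-\xi=\omega_j\ge(1-\iota)(\pi_j-\xi)-1/50 .$$

This gives $\iota\xi\le1/50$, and hence $\iota|\omega|_\infty\le0.03$. Therefore

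$$(1-\iota)(\omega-\psi(\omega))=\omega-G(\omega)-\iota\omega\le0.05\cdot\mathbf 1 .$$

By (11), the evaluation at $\omega$ supplies, for each $j$, a vector $y^j\ge0$ with $y^j_j\ge1/2$ and a point $\hat z^j$ within $2\sigma$ of it. Every coordinate of $\sum_j\hat z^j$ is at least $1/2-2N\sigma=1/4$. This sum is a positive combination of returned points of $K$. Dividing by the sum of the coefficients completes the proof. ∎

We now apply Theorem 2 to (3). Suppose the coefficients of $f$ and the entries of $A$ and $b$ are at most $R=2^M$ in absolute value. Suppose also that there is a joint solution with $|x_o|,|v_o|\le R$. We may take $m,n\ge1$ and $M\ge m+n$. Set

$$\delta=R^{-5},\qquad\gamma=2\delta R^2,\qquad f_\delta(x)=f(x)+\delta|x|^2 ,$$

and let $\theta_\delta$ be the dual objective formed from $f_\delta$. Define

$$H(x,v)=f_\delta(x)-\theta_\delta(v),\qquad z(x,v)=(1,\ Ax+b+\delta\mathbf 1,\ v+\delta\mathbf 1),$$

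$$K=\{z(x,v):H(x,v)\le\gamma\}. \tag{12}$$

No sign restrictions are imposed in (12). The function $H$ is finite and convex, so $K$ is convex. Since $\theta_\delta\ge\theta$, we have $H(x_o,v_o)\le\gamma/2$. Thus $K$ contains $p=z(x_o,v_o)$, whose coordinates lie between $R^{-5}$ and $R^5$.

LEMMA 5: *An admissible call for the set (12) can be answered in $\mathrm{poly}(m+n,\log M)$ operations. The answer has the form $z(x,v)$ for a computed pair with $H(x,v)\le\gamma$.*

PROOF: We may suppose $\eta\le1$. For $\lambda>0$ let $(x_\lambda,v_\lambda)$ minimize

$$\lambda H(x,v)+\tfrac12|z(x,v)-c|_w^2 . \tag{13}$$

Write $H_\lambda$ and $z_\lambda$ for the values of $H$ and $z$ there, and put $r_\lambda=|z_\lambda-c|_w$.

Problem (13) separates. Its $x$-part is a strongly convex polynomial. Its $v$-part has the form

$$-\lambda\theta_\delta(v)+\tfrac12|E^{-1}(v-\tilde c)|^2$$

with $E$ positive and diagonal. Let $u$ minimize the strongly convex polynomial

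$$f_\delta(u)-\tilde c\,'(Au+b)+\tfrac\lambda2|E(Au+b)|^2 ,$$

and put $v=\tilde c-\lambda E^2(Au+b)$. Then $\nabla f_\delta(u)=A'v$. It follows that $\theta_\delta(v)=f_\delta(u)-v'(Au+b)$ and $\nabla\theta_\delta(v)=-(Au+b)$. Hence $v=v_\lambda$.

Suppose $\lambda$ and $1/\lambda$ are moderate. Then the coefficients, the minimizers, the reciprocal moduli of convexity, and the local Lipschitz constants of $H$ are all moderate. Theorem 1, with a power of $M$ in place of $M$, computes $x_\lambda$, $v_\lambda$ and $H_\lambda$ to any accuracy whose reciprocal is moderate.

Choose $\zeta\le\gamma/8$ so small that $(4\zeta/\gamma)|p-c|_w\le\eta/4$. The known bounds on $p$ allow this with $1/\zeta$ moderate. For a given $\lambda$, compute a pair $(\hat x,\hat v)$ with $|z(\hat x,\hat v)-z_\lambda|_w\le\eta/2$, and a number $\hat H$ within $\zeta$ of both $H_\lambda$ and $H(\hat x,\hat v)$. *Accept* $\lambda$ if $\hat H\le\gamma-\zeta$. An accepted value yields a point of $K$.

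If $\lambda$ is rejected, then $H_\lambda>\gamma-2\zeta$. Any pair with $H\le\gamma$, moved the fraction $4\zeta/\gamma$ of the way to $(x_o,v_o)$, has $H\le\gamma-2\zeta$. Comparison in (13) gives

$$r_\lambda\le\mathrm{dist}_w(c,K)+\eta/4 . \tag{14}$$

Comparison with $(x_o,v_o)$ shows that all sufficiently large $\lambda$, from a moderate bound on, are accepted. At the other end, $\theta_\delta(v)\le f(0)-v'b$. So there is a moderate $T$, independent of $\lambda$, with $\gamma-H_\lambda\le T(1+r_\lambda)$. Therefore

$$r_\lambda^2\le\mathrm{dist}_w(c,K)^2+2\lambda T(1+r_\lambda).$$

Thus (14) also holds for a suitable $\lambda_0$ with moderate reciprocal. If $\lambda_0$ is accepted, its point satisfies (10).

Otherwise bisect on the exponent $k$ in $\lambda_0(1+\eta)^k$. In $O(\log M)$ trials we find a rejected $\lambda_1$ and an accepted $\lambda_2=(1+\eta)\lambda_1$. Put $y_i=(c-z_{\lambda_i})/\lambda_i$. The optimality conditions for (13) and the convexity of $H$ give

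$$\langle y_1-y_2,\ \lambda_2y_2-\lambda_1y_1\rangle_w\ge0 .$$

By the Cauchy–Schwarz inequality,

$$(|y_1|_w-|y_2|_w)(\lambda_1|y_1|_w-\lambda_2|y_2|_w)\le0 .$$

Hence $|y_2|_w\le|y_1|_w$, that is, $r_{\lambda_2}\le(1+\eta)r_{\lambda_1}$. With (14), this proves (10) for the point computed at $\lambda_2$. ∎

THEOREM 3: *Fix $d$, and let $f$ be a convex polynomial of degree at most $d$. Suppose the data of (1), and the norms of both parts of some joint solution $(x_o,v_o)$, are bounded by a given $R=2^M$. In $\mathrm{poly}(m+n,\log M)$ operations one can compute $x$ with*

$$Ax+b\ge-R^{-1}\mathbf 1,\qquad|f(x)-f(x_o)|\le R^{-1}.$$

PROOF: Apply Theorem 2 to (12), with $5M$ in place of $M$, and answer the calls by Lemma 5. Take the same convex combination of the computed pairs. This gives $(x,v)$ with

$$Ax+b\ge-\delta\mathbf 1,\qquad v\ge-\delta\mathbf 1,\qquad H(x,v)\le\gamma .$$

Since $Ax_o+b\ge0$ and $\mathbf 1'(Ax_o+b)\le R^3$,

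$$f(x)\le\theta_\delta(v)+\gamma\le f_\delta(x_o)-v'(Ax_o+b)+\gamma\le f(x_o)+\delta(3R^2+R^3).$$

On the other side,

$$f(x)\ge\theta(v_o)+v_o'(Ax+b)\ge f(x_o)-\delta mR .$$

Both errors are at most $1/R$, because $R\ge4$ and $R\ge m$. ∎

REMARK: Theorem 3 assumes neither an interior feasible point, nor strict convexity, nor uniqueness, nor strict complementarity.

## IV. The Exact Problem

THEOREM 4: *Fix $d$. Given a rational convex polynomial of degree at most $d$ and a rational polyhedron, of total length $L$, the exact problem can be decided in $\mathrm{poly}(L)$ operations. It therefore belongs to $\mathrm P^{\mathrm{PosSLP}}$.*

PROOF: Emptiness of the polyhedron is decided by linear programming. By [13, Theorem 1.1 and Corollary 1.2], unboundedness of $f$ below on it is decidable in polynomial time. In the remaining case, the same results say that the minimum $f_o$ is attained at some $x_o$ with $|x_o|\le2^{\mathrm{poly}(L)}$.

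As in the Lemma of [7], $x_o$ also solves the linear program with objective $\nabla f(x_o)'x$. So $\nabla f(x_o)=A'v_o$ for some $v_o\ge0$ supported on linearly independent active rows. By convexity $(x_o,v_o)$ is a joint solution. Cramer's rule gives $|v_o|\le2^{\mathrm{poly}(L)}$.

Apply quantifier elimination [4, Chapter 14] to

$$\{y:\ \exists x,\ Ax+b\ge0,\ f(x)\le y\}=[f_o,\infty).$$

It describes this set by signs of univariate integer polynomials whose degrees and coefficient lengths are at most $2^{\mathrm{poly}(L)}$. The endpoint $f_o$ is a root of a nonzero one of them. By Cauchy's bound, either $f_o=0$ or $|f_o|>2^{1-M}$, for a suitable $M=2^{\mathrm{poly}(L)}$.

Take $M$ large enough for the preceding bounds as well, and apply Theorem 3. Then $f_o\le0$ if and only if the computed point has $f(x)\le2^{-M}$. ∎

THEOREM 5: *PosSLP reduces in polynomial time to the exact problem for convex polynomials of degree six with one linear inequality.*

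PROOF: Introduce variables one at a time. Each new variable $y$ depends on a list $x$ of at most two earlier variables, through a *gate*

$$r(x,y)=y(1+y^2+|x|^2)-p(x).$$

Here $12p$ is one of $1$, $x_1$, $x_1\pm x_2$, $x_1x_2$, and the two arguments may coincide. The equation $r=0$ has exactly one real solution $y$ for each $x$. Hence, for any $\Theta>0$, the polynomial

$$f=\sum_i\Theta^{-i}r_i^2$$

is nonnegative and has exactly one zero.

We first choose $\Theta$ so that $f$ is convex. With $\rho=1+y^2+|x|^2$, we have $|y|\le\rho/2$ and $|p|\le\rho/12$. Therefore

$$\partial_y^2(r^2)=2(1+3y^2+|x|^2)^2+12y^2\rho-12yp\ge\rho^2 .$$

The leading form of $r^2$ is $y^2(y^2+|x|^2)^2$. Its Hessian at $x=0$, $y=\pm1$ is $\mathrm{diag}(4I,30)$. Thus $\nabla^2(r^2)\succeq y^4I$ whenever $|y|\ge C(1+|x|)$, for a large absolute constant $C$. Elsewhere all entries of the Hessian are $O(\rho^2)$, and $\rho^2=O(1+|x|^4)$.

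Absorbing the mixed terms, we obtain an absolute integer $\Gamma$ such that everywhere

$$(\xi,\eta)'\,\nabla^2(r^2)\,(\xi,\eta)\ge\Gamma^{-1}(1+y^4)\eta^2-\Gamma(1+|x|^4)|\xi|^2 .$$

The negative term here must be paid for by earlier gates. This requires a sharper form of the estimate, which we now arrange.

Modify the gates so that $|x|^2$ is the sum of the squares of all earlier variables in the same *group*. There are two groups, described below. The last variable of the first group is also counted as the first variable of the second. Let $k$ be the total number of gates. The argument just given applies unchanged to the longer vector $x$, with constants at most polynomial in $k$. In both regions it leaves a positive multiple of $\rho^2\eta^2$. So, for an integer $\Gamma=\mathrm{poly}(k)$,

$$(\xi,\eta)'\,\nabla^2(r^2)\,(\xi,\eta)\ge\Gamma^{-1}\rho^2(|\xi|^2+\eta^2)-\Gamma(1+|x|^2)^2|\xi|^2 . \tag{15}$$

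Indeed, in the first region the Hessian dominates $y^4I$, and $\rho^2=O(y^4)$. In the second, the added positive term in $\xi$ is absorbed by enlarging $\Gamma$.

The vector $x$ of each gate consists of variables occurring in the preceding gate. The negative term in (15) is therefore at most $\Gamma^2$ times the positive term for the preceding gate. The first gate has no negative term. Hence $\Theta=\Gamma^2$ makes $f$ convex, and $f$ has polynomial length.

It remains to choose the gates. Given a straight-line program with output $\nu$, extend it to compute the odd integer $2\nu-1$, and let it have $\ell$ steps. The first group consists of the constant gate followed by $J$ squaring gates. At the zero of $f$, its last variable has a value $\varepsilon$ with $0<\varepsilon\le2^{-2^J}$. All variables of the second group then have absolute value at most $\varepsilon$. Each gate of that group returns $p(x)$ times a factor in $[1-k\varepsilon^2,1]$.

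Represent an integer approximately by the ratio of a pair of variables $(a,b)$ with $b>0$. The pair $(\varepsilon,\varepsilon)$ represents 1. Using a bounded number of gates for each step, form products, sums and differences as

$$\Big(\frac{a_1a_2}{12},\ \frac{b_1b_2}{12}\Big),\qquad\Big(\frac{a_1b_2/12\pm a_2b_1/12}{12},\ \frac{b_1b_2/12}{12}\Big).$$

All integers of the program are at most $Y=2^{2^\ell}$ in absolute value. If the errors in the ratios are at most $e\le1$ before a step, they are $O(Ye+Y^2k\varepsilon^2)$ after it. With $J=2\ell+O(1)$, so that $k=O(\ell)$, all errors stay below $1/2$.

Let $a$ be the final numerator. Then $\nu>0$ if and only if there is a point with $a\ge0$ and $f\le0$. ∎

COROLLARY: *For every fixed $d\ge6$, the exact problem for convex polynomials of degree at most $d$ over polyhedra is polynomial-time Turing equivalent to PosSLP. In particular, it is in $\mathrm P$ if and only if PosSLP is.*

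REMARK: For quartics only the upper bound is proved. The exponents in Theorems 1, 3 and 4 depend on $d$, and nonlinear constraints are not treated. The bounds count exact arithmetic operations on numbers that may have exponentially many digits.
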